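# The Price of a Non-Blocking All-Reduce: Random Peers Recover the Synchronous Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored Gossip DiLoCo hides its global average (Mix1) behind computation and blocks only on a small gossip step (Mix2). We ask how many more rounds this pattern needs than a blocking all-reduce when both use the best possible outer optimizer. We answer the question for linear-span protocols on heterogeneous quadratics. Without Mix2, or with any prescribed schedule of pairwise exchanges, exactly twice as many rounds are needed. With one *random* peer per round, the factor falls to $1+(2+o(1))/\log_2 M$ as the number of workers $M$ and the condition number grow, and no way of choosing the peer does better. The logarithmic term vanishes at exactly four peers. We also give the optimal rate in closed form for every fixed vertex-transitive Mix2 graph.

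## 1 Introduction

Training over slow links is limited by the time workers spend waiting for one another. DiLoCo (Douillard et al., 2023) averages only once every $H$ local steps, but each average still halts every worker.

Factored Gossip DiLoCo (Hewa Koneputugodage et al., 2026) splits that average in two. Mix1 can be global, and runs during the next round of computation. Mix2 blocks, but may involve only one random peer. Its authors measure the gain in compute utilization and bound the disagreement between workers. However, a cheaper round may also accomplish less, which leads to our question:

*With the best possible outer optimizer, how many more rounds does factored synchronization need than a blocking all-reduce?*

We call this ratio the **slowdown** $s$. It lies between 1 and 2, since workers can sit out every second round while Mix1 completes. Overlap also saves at most a factor of two in time per round. An analysis up to constants therefore cannot decide whether overlap is worthwhile.

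We determine $s$ on quadratics whose Hessians differ across workers. Our main result is that $k$ random peers give
$$
s=1+\frac{\log_+(4/k)+o(1)}{\log M},\qquad \log_+=\max(\log,0),
$$
with a matching lower bound for every way of choosing $k$ peers. A second result shows that randomness is essential: pairwise exchanges on a prescribed schedule give $s=2$.

## 2 Related Work

**Overlapping Communication and Computation.** CoCoD-SGD (Shen et al., 2019), Overlap-Local-SGD (Wang et al., 2020), eager updates (Kale et al., 2025) and LACCO (Kopyshevskiy et al., 2026) hide global communication behind local steps. The guarantees in this line, including those of Zhou and Pu (2026) and Maziane et al. (2026), are upper bounds for particular methods. They do not locate $s$ within $[1,2]$.

**Optimal Distributed Rates.** Arjevani and Shamir (2015), Scaman et al. (2017) and Kovalev et al. (2020) determine communication complexity up to constants. Tian et al. (2026) compute exact rates for two gradient-tracking methods, and Gürbüzbalaban et al. (2026) study acceleration with delayed gradients. Our lower bound for prescribed graphs extends the split chain of Arjevani and Shamir, which already yields $s=2$ when Mix2 is absent. We know of no earlier sharp result with a sparse Mix2.

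**Random Peers and Noisy Momentum.** Random gossip is classical (Boyd et al., 2006), and Chen et al. (2021) combine gossip with periodic global averages. Cagnasso et al. (2026) use random peers with outer momentum and argue that they mix better than deterministic schedules. Our protocol builds on the heavy ball (Polyak, 1964), the snapshot correction of SVRG (Johnson and Zhang, 2013), and a gradient-difference term like the one in Nesterov's method. Bollapragada et al. (2022) preserve the heavy-ball rate under sampling noise with a batch size that grows with the condition number. The number of workers we need does not grow with it.

## 3 Preliminaries

**Outer Gradients.** Worker $m$ holds a strongly convex quadratic $f_m$. Starting from $z$, its $H$ gradient steps of size $\eta\le1/\|\nabla^2f_m\|$ produce the displacement
$$
\Delta_m(z)=b_m-A_mz,\qquad A_m=I-(I-\eta\nabla^2f_m)^H .
$$
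An *instance* consists of vectors $b_m$ and symmetric matrices $\kappa^{-1}I\preceq A_m\preceq I$, in any finite dimension, where $\kappa>1$. Every instance arises in this way. Bars denote averages over workers. The target is DiLoCo's fixed point $x_*=\bar A^{-1}\bar b$.

For stacked vectors, let $\|y\|_M^2=\frac1M\sum_m\|y_m\|^2$. Let $P=\frac1M\mathbf 1\mathbf 1^\top$ and $Q=I-P$ act on the worker index, and put $D=\|b\|_M$.

**Factored Protocols.** In round $r$, worker $m$ computes $\Delta_{m,r}=\Delta_m(z_{m,r})$, with $z_{m,0}=0$. Let $\mathcal N_r(m)$ consist of $m$ and its Mix2 peers. We allow any rule with
$$
z_{m,r+1}\in\underbrace{\operatorname{span}\{\Delta_{n,j}:j\le r-1,\ \text{all }n\}}_{\text{Mix1}}+\underbrace{\operatorname{span}\{\Delta_{n,r}:n\in\mathcal N_r(m)\}}_{\text{Mix2}} .\tag{1}
$$
The output $\hat x_R$ may be any combination of the outer gradients of the first $R$ rounds. This covers Factored Gossip DiLoCo with any outer learning rates and momenta, when Mix2 acts on whole vectors. Our lower bounds hold even if the coefficients depend on the instance.

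**Slowdown.** A protocol attains the rate $q$ if, for some constant $C$,
$$
\mathbb E\|\hat x_R-x_*\|^2\le Cq^{2R}D^2
$$
for all $R$ and all instances. The instance is fixed before any random peers are drawn. Let $q_*$ be the infimum of attainable rates. With a blocking all-reduce, it is the Chebyshev rate (Polyak, 1964; Nesterov, 2004)
$$
q_0=q_0(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
We define $s=\log q_0/\log q_*$.

## 4 The Slowdown of Factored Synchronization

Section 4.1 describes a protocol for random peers, and Section 4.2 states that it is optimal. Section 4.3 treats prescribed peers. The proofs are in Appendices A–C.

### 4.1 Using a Peer to Estimate the All-Reduce

Fix a damping parameter $0<\epsilon\le1/8$ and an integer period $N\ge2$, and set
$$
\gamma=\frac{4(1-\epsilon)^2}{(1+\kappa^{-1/2})^2},\qquad \beta=1-\gamma\kappa^{-1/2}.
$$
Index the rounds in which workers compute by *steps* $j$. The workers track the reference sequence
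$$
x_{j+1}=x_j+\beta(x_j-x_{j-1})+\gamma(\bar\Delta_j-\epsilon\bar\Delta_{j-1}),\tag{2}
$$
where $\bar\Delta_j=\frac1M\sum_m\Delta_m(z_{m,j})$, $x_{-1}=x_0=0$ and $\bar\Delta_{-1}:=\bar\Delta_0$.

Steps $0,1,N,2N,\dots$ are *exact*, meaning that $z_{m,j}=x_j$ for all $m$. Each of them except step 0 is preceded by one idle round, during which Mix1 delivers $\bar\Delta_{j-1}$.

If step $j+1$ is not exact, $\bar\Delta_j$ must be estimated. Let $\iota$ be the largest multiple of $N$ strictly below $j$. Draw $k$ independent uniform perfect matchings, with permutation matrices $S_1,\dots,S_k$, and set
$$
W_j=\frac1MI+\frac{M-1}{Mk}\sum_{i=1}^kS_i,\qquad y_{m,j}=\Delta_{m,j}-\Delta_{m,\iota}+\tfrac12(z_{m,j}-x_j),
$$
$$
z_{m,j+1}=x_j+\beta(x_j-x_{j-1})+\gamma\big(\bar\Delta_\iota+(W_jy_j)_m-\epsilon\bar\Delta_{j-1}\big).\tag{3}
$$
Mix1 has delivered $x_j$, $\bar\Delta_\iota$ and $\bar\Delta_{j-1}$ by the end of step $j$, so (3) obeys (1). A round uses at most one overlapped all-reduce and one blocking message per peer.

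### 4.2 The Optimal Slowdown with $k$ Peers

**Theorem 1.** *There are absolute constants $C$ and $M_0$ such that the following holds for all even $M\ge M_0$ and all $k\ge1$. Let $\tau_M=\log\log M/\log M$.*

*(a) Suppose each worker hears from at most $k$ peers per round in Mix2, chosen in any way. Then for every $\kappa>1$,*
$$
s\ge1+\frac{\log_+(4/k)-C\tau_M}{\log M}.
$$

*(b) Suppose Mix2 uses $k$ fresh uniform perfect matchings per round. Then for every $\kappa\ge36$, the protocol (2)–(3) achieves*
$$
s\le1+\frac{\log_+(4/k)+C\tau_M+C\kappa^{-1/2}}{\log M}.
$$
*If also $k\ge4$ and $\kappa\ge M^{1/3}$, it achieves $s\le1+CM^{-1/6}$.*

For intuition, the Chebyshev recurrence doubles its leading coefficient at each step. A full-speed step therefore quadruples the variance of the workers' estimation errors, while $k$ peers divide it by $k$. Randomness makes these errors unbiased, so they reach the reference sequence with their variance divided by $M$. The workers can thus run for $N$ steps, where $(4/k)^N\approx M$, before an idle round must clear the errors.

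### 4.3 Prescribed Peers

For a graph $G$ on $M\ge2$ workers, let $\theta(G)\in[0,1]$ be the least $\theta$ such that some symmetric $W$, supported on the edges and the diagonal, satisfies
$$
P\preceq W\preceq P+\theta Q.\tag{4}
$$
In the notation of Hewa Koneputugodage et al., $\theta(G)^2$ is the best contraction factor $\rho_2$ of a positive semidefinite Mix2 on $G$, with signed weights allowed. Define
$$
q(\theta)=\begin{cases}q_0\big(\kappa/(1-\theta)\big),&\theta\le\frac{\kappa-1}{2\kappa-1}\quad\text{(case I)},\\[3pt] q_0\big(1+\theta(\kappa-1)\big)^{1/2},&\theta>\frac{\kappa-1}{2\kappa-1}\quad\text{(case II)}.\end{cases}
$$

**Theorem 2.** *(a) If Mix2 uses a fixed graph $G$, then $q_*\le q(\theta(G))$.*

*(b) If Mix2 follows a prescribed sequence of vertex-transitive graphs with $\theta(G_r)\ge\theta$ for all $r$, then $q_*\ge q(\theta)$.*

On a fixed vertex-transitive graph the two bounds coincide. As $\kappa\to\infty$, the slowdown tends to $(1-\theta)^{-1/2}$ for $\theta\le\frac12$ and to $2\sqrt\theta$ for $\theta\ge\frac12$.

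## 5 Results

### 5.1 Comparing Configurations

A disconnected graph has $\theta=1$. For a connected edge-transitive graph, averaging (4) over automorphisms gives $\theta=1-\lambda_2/\lambda_{\max}$ in terms of its Laplacian eigenvalues. Together with the theorems, these facts give Table 1.

**Table 1.** Slowdown of the best protocol for each communication pattern, with $M\ge4$ even. The first three rows hold for every $\kappa$, and the others as $\kappa\to\infty$.

| Mix2 | Slowdown $s$ |
|---|---|
| All-reduce (DiLoCo) | $1$ |
| None (GlobalM1) | $2$ |
| Any prescribed sequence of perfect matchings | $2$ |
| Ring | $2\cos(\pi/M)$ |
| Hypercube | $2\sqrt{1-1/\log_2M}$ |
| One random matching (GlobalM1LocalM2) | $1+(2+o(1))/\log_2M$ |
| Two random matchings | $1+(1+o(1))/\log_2M$ |
| Four random matchings | $1+O(M^{-1/6})$ |

### 5.2 Compute Utilization

Worst-case time to high accuracy is proportional to $s$ divided by utilization. As an illustration, take the utilizations reported by Hewa Koneputugodage et al. at 200 Mbps: 53% for DiLoCo, 100% for GlobalM1 and 66% for GlobalM1LocalM2. The corresponding times are $1.89$, $2$ and $1.52s$. With these timings held fixed, removing Mix2 loses to DiLoCo. Pairwise exchanges win when $s<1.24$, which random matchings achieve for large $M$ and prescribed matchings never do.

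## 6 Ablations

**More prescribed peers.** If $G$ has degree $k$, each row of $W$ has at most $k+1$ nonzero entries and sums to one. Hence $M/(k+1)\le\operatorname{tr}W^2\le1+(M-1)\theta^2$. For fixed $k$, Theorem 2 then keeps every prescribed vertex-transitive schedule bounded away from $s=1$ as $M$ and $\kappa$ grow.

**Identical Hessians.** If all $A_m$ coincide, workers can run the heavy ball separately and average at the end, so $s=1$. In our model the slowdown comes entirely from differences in curvature.

## 7 Conclusion and Future Work

In the worst case, a non-blocking all-reduce halves the progress per round, even when workers apply their own outer gradients without delay. One random blocking peer recovers all but a $(2+o(1))/\log_2M$ fraction of the synchronous rate, and this is optimal.

These results concern exact outer gradients, quadratic losses, linear-span protocols and unrestricted dimension. The constants in Theorem 1 are large, so it makes no prediction for eight or sixteen workers. Small clusters, gradient noise and non-quadratic losses remain open.

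## References

- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. NeurIPS.
- Bollapragada, Chen, Ward (2022). On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553.
- Boyd, Ghosh, Prabhakar, Shah (2006). Randomized gossip algorithms. IEEE Trans. Inf. Theory.
- Cagnasso, Belilovsky, Oyallon (2026). Unifying local communications and local updates for LLM pretraining. arXiv:2606.11081.
- Chen et al. (2021). Accelerating gossip SGD with periodic global averaging. ICML.
- Douillard et al. (2023). DiLoCo. arXiv:2311.08105.
- Figà-Talamanca, Nebbia (1991). *Harmonic Analysis and Representation Theory for Groups Acting on Homogeneous Trees.* Cambridge.
- Gürbüzbalaban, Rafi, Aybat, Bajwa (2026). DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444.
- Hewa Koneputugodage et al. (2026). Factored Gossip DiLoCo. ICML; arXiv:2606.22768.
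- Johnson, Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS.
- Kale, Douillard, Donchev (2025). Eager updates for overlapped communication and computation in DiLoCo. arXiv:2502.12996.
- Kopyshevskiy, Thérien, Pinto, Oyallon (2026). LACCO. arXiv:2611.17991.
- Kovalev, Salim, Richtárik (2020). Optimal and practical algorithms for smooth and strongly convex decentralized optimization. arXiv:2006.11773.
- Maziane, Mahran, Maranjyan, Richtárik (2026). LOSCAR-SGD. arXiv:2605.20866.
- Nesterov (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
- Polyak (1964). Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys.
- Scaman, Bach, Bubeck, Lee, Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. arXiv:1702.08704.
- Shen et al. (2019). Faster distributed deep net training: Computation and communication decoupled stochastic gradient descent. IJCAI.
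- Tian, Chai, Xu (2026). Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.
- Wang, Liang, Joshi (2020). Overlap Local-SGD. arXiv:2002.09539.
- Xiao, Boyd (2004). Fast linear iterations for distributed averaging. Systems & Control Letters.
- Zhou, Pu (2026). Accelerating decentralized optimization via overlapping local steps. arXiv:2601.01493.

## A Random Peers: Upper Bound and Proof

Throughout, $M\ge6$ is even and $\kappa\ge36$. Then $\gamma\le4$ and
$$
\beta=1-(1-\epsilon)^2(1-q_0^2)\ge q_0^2\ge\tfrac12.
$$
We write $C'$ for constants that depend only on $\kappa$ and $\epsilon$.

**Lemma A.1.** *Let $W$ be distributed as $W_j$, fix $y$, and put $d=(W-P)y$. Then $\bar d=0$, $\mathbb Ed=0$, and*
$$
\mathbb E\|d\|_M^2\le\frac1k\|Qy\|_M^2,\qquad \mathbb E\Big\|\frac1M\sum_mA_md_m\Big\|^2\le\frac6M\|Qy\|_M^2 .
$$

*Proof.* The matrix $W$ is doubly stochastic, so $\bar d=0$ and we may assume $\bar y=0$. Since $\mathbb ES_i=(MP-I)/(M-1)$,
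$$
W-P=\frac{M-1}{Mk}\sum_i(S_i-\mathbb ES_i).
$$
The $S_i$ are independent isometries, which gives $\mathbb Ed=0$ and the first inequality.

For the second, let $\pi$ be one uniform matching and let $\Sigma=\sum_m\|y_m\|^2$. It suffices to show that $\mathbb E\|\sum_mA_my_{\pi(m)}\|^2\le6\Sigma$. Expand the square over pairs $(m,m')$.

- The terms with $m=m'$ contribute at most $\Sigma$.
- The events $\pi(m)=m'$ contribute at most $\frac1{M-1}\sum_{m\ne m'}\|y_m\|\|y_{m'}\|\le\Sigma$.
- Otherwise, $(\pi(m),\pi(m'))$ equals each ordered pair of distinct $n,n'\notin\{m,m'\}$ with probability $\frac1{(M-1)(M-3)}$.

In the last case, put $v=y_m+y_{m'}$. Because $\bar y=0$,
$$
\sum_{n,n'}\langle A_my_n,A_{m'}y_{n'}\rangle=\langle A_mv,A_{m'}v\rangle-\sum_{n\ne m,m'}\langle A_my_n,A_{m'}y_n\rangle\le2\Sigma .
$$
These terms therefore contribute at most $\frac{2M}{M-3}\Sigma\le4\Sigma$. ∎

**Lemma A.2.** *For $a\in[\kappa^{-1},1]$, consider the scalar recursion*
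$$
e_{j+1}=(1+\beta-\gamma a)e_j-(\beta-\gamma\epsilon a)e_{j-1}-\gamma(\zeta_j-\epsilon\zeta_{j-1}),\qquad\zeta_{-1}=0.\tag{5}
$$
*Its solution is $e_j=e_j^0-\sum_{i<j}G_{j-i}(a)\zeta_i$, where $e^0$ is the unforced solution, $G_0=0$, and*
$$
\sum_{j\ge0}\beta^{-j}(e_j^0)^2\le C'(e_0^2+e_{-1}^2),\qquad\sum_{\ell\ge1}\beta^{-\ell}G_\ell^2\le C',\qquad\sum_{\ell\ge1}\beta^{-\ell}a(G_\ell-G_{\ell-1})^2\le\frac{16}{\epsilon^2}.
$$

*Proof.* If $\lambda$ is a characteristic root, then $t=1-\lambda$ solves
$$
t^2-(1-\beta+\gamma a)t+(1-\epsilon)\gamma a=0.
$$
Since $(\sqrt a-\kappa^{-1/2})(\sqrt a-1)\le0$,
$$
0<1-\beta+\gamma a=\gamma(a+\kappa^{-1/2})\le2(1-\epsilon)\sqrt{\gamma a}.
$$
The roots are therefore nonreal, and
$$
|1-\lambda|^2=(1-\epsilon)\gamma a,\qquad(\operatorname{Im}\lambda)^2\ge\epsilon|1-\lambda|^2,\qquad|\lambda|^2=\beta-\gamma\epsilon a.
$$
Let $h_\ell=\operatorname{Im}(\lambda^\ell)/\operatorname{Im}\lambda$ for $\ell\ge0$, and let $h_{-1}=0$. Then $G_\ell=\gamma(h_\ell-\epsilon h_{\ell-1})$. The first two bounds hold because $|\operatorname{Im}\lambda|$ and $\beta-|\lambda|^2$ are bounded below uniformly in $a$.

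For the third, $|h_\ell-h_{\ell-1}|\le\epsilon^{-1/2}|\lambda|^{\ell-1}$ for $\ell\ge1$, so
$$
\sum_{\ell\ge1}\beta^{-\ell}a(h_\ell-h_{\ell-1})^2\le\frac a{\epsilon(\beta-|\lambda|^2)}=\frac1{\gamma\epsilon^2}.
$$
Passing from $h$ to $G$ multiplies this by at most $\gamma^2(1+\epsilon/\sqrt\beta)^2\le16\gamma$. ∎

The third bound does not depend on $\kappa$, which is why $M$ need not grow with $\kappa$.

**Lemma A.3.** *Let $g=\max(1,2/\sqrt k)$. If*
$$
12288\,N^4(g/\beta)^{2N}\le\epsilon^2M,\tag{6}
$$
*then the protocol (2)–(3) achieves $s\le(1+1/N)/(1-4\epsilon)$.*

*Proof.* Put $d_{m,j}=z_{m,j}-x_j$ and $\zeta_j=\frac1M\sum_mA_md_{m,j}$. Both vanish at exact steps. If step $j+1$ is not exact, then inductively $\bar d_j=0$, so $\bar y_j=\bar\Delta_j-\bar\Delta_\iota$. Subtracting (2) from (3), and using $z_{m,\iota}=x_\iota$, gives
$$
d_{j+1}=\gamma(W_j-P)y_j,\qquad y_{m,j}=(\tfrac12I-A_m)d_{m,j}-A_m(x_j-x_\iota).\tag{7}
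$$
The matrix $W_j$ is independent of $y_j$ and of the earlier matchings. By Lemma A.1, the $\zeta_j$ are martingale differences.

Define $w_j^2=\mathbb E\|\bar A^{1/2}(x_j-x_{j-1})\|^2$, with $w_j=0$ for $j\le0$, and the finite sums
$$
X_J=\sum_{j\le J}\beta^{-j}w_j^2,\qquad Z_J=\sum_{j\le J}\beta^{-j}\,\mathbb E\|\zeta_j\|^2 .
$$
We bound each in terms of the other.

Since $\bar\Delta_j=-\bar A(x_j-x_*)-\zeta_j$, the error $x_j-x_*$ obeys (5) in each eigendirection of $\bar A$. Lemma A.2 and the orthogonality of martingale differences give
$$
X_J\le C'\|x_*\|^2+16\epsilon^{-2}Z_J,\qquad\beta^{-J}\,\mathbb E\|x_J-x_*\|^2\le C'(\|x_*\|^2+Z_J).\tag{8}
$$

Next let $Y_j^2=\mathbb E\|Qy_j\|_M^2$ whenever $y_j$ is defined. We have $\|\frac12I-A_m\|\le\frac12$, $A_m^2\preceq A_m$ and $j-\iota\le N$. Thus (7) and Lemma A.1 give
$$
Y_j\le gY_{j-1}+\sum_{i=j-N+1}^jw_i,
$$
where the first term is absent if step $j$ is exact. Unrolling to the last exact step yields $Y_j\le Ng^N\sum_{i=j-2N+1}^jw_i$. By Lemma A.1 and Cauchy–Schwarz,
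$$
\mathbb E\|\zeta_{j+1}\|^2\le\frac{96}MY_j^2\le\frac{192N^3g^{2N}}M\sum_{i=j-2N+1}^jw_i^2 .
$$
Each $i$ lies in $2N$ of these windows, and in each of them $\beta^{-(j+1)}\le\beta^{-2N}\beta^{-i}$. With (6), we obtain
$$
Z_J\le\frac{384N^4(g/\beta)^{2N}}MX_J\le\frac{\epsilon^2}{32}X_J .
$$
Substituting into (8) bounds $X_J$ and $Z_J$ by $C'\|x_*\|^2$, uniformly in $J$. As $\|x_*\|\le\kappa D$, it follows that $\mathbb E\|x_J-x_*\|^2\le C'\beta^JD^2$.

The point $x_J$ can be output after at most $J(1+1/N)+1$ rounds. Moreover, since $q_0^{-2}\le2$,
$$
\log(\beta/q_0^2)\le2\epsilon(q_0^{-2}-1)\le4\epsilon\log q_0^{-2}.
$$
Hence $\beta\le q_0^{2(1-4\epsilon)}$, which proves the lemma. ∎

*Proof of Theorem 1(b).* Let $E=\log_+(4/k)+4\log(1/q_0)$. Then $0<E\le\log16$ and $(g/\beta)^2\le e^E$. Choose
$$
\epsilon=(\log M)^{-2},\qquad N=\Big\lfloor\min\Big\{(\log M)^2,\ \frac{\log M-13\log\log M}E\Big\}\Big\rfloor .
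$$
Then $N^4\epsilon^{-2}(g/\beta)^{2N}\le M/\log M$, so (6) holds for large $M$. Also $1/N\le(E+O(\tau_M))/\log M$ and $\log(1/q_0)\le2.4\kappa^{-1/2}$. Lemma A.3 gives the first claim.

If $k\ge4$ and $\kappa\ge M^{1/3}$, take $N=\lfloor M^{1/6}/10\rfloor$ and $\epsilon=1/N$. Then $g=1$ and $\beta^{-2N}\le e$. So (6) holds, and $s\le1+O(1/N)$. ∎

## B Arbitrary Peers: Lower Bound and Proof

**Remark B.1 (Dimension).** Both of our hard instances live in a separable Hilbert space, and the vectors reachable in $R$ rounds span a finite-dimensional subspace. Compress all $A_m$ to a finite-dimensional subspace containing it. The possible outputs are unchanged. The new target is the $\bar A$-orthogonal projection of $x_*$, which can be made arbitrarily close to $x_*$. For each $R$, half of each lower bound therefore holds in finite dimension, with the same $D$.

Define polynomials by $\phi_0=1$, $\phi_1(x)=x$ and
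$$
Mx\,\phi_\ell=(M-1)\phi_{\ell+1}+\phi_{\ell-1}\qquad(\ell\ge1).\tag{9}
$$
We use the following classical fact about spherical functions (Figà-Talamanca and Nebbia, 1991, Chapter II).

**Lemma B.2.** *For $M\ge3$ and $x\in[-1,1]$, the kernel $(w,w')\mapsto\phi_{\operatorname{dist}(w,w')}(x)$ on the $M$-regular tree is positive semidefinite.*

*Proof of Theorem 1(a).* We build an instance in which each reachable vector records the sequence of workers that produced it. We then show that too few long sequences are available to approximate a high-degree Chebyshev component of $x_*$.

**The instance.** Let $\Gamma$ be the group generated by letters $1,\dots,M$, subject only to each letter being its own inverse. Write $\varnothing$ for the identity and $|w|$ for reduced word length. Then $|w^{-1}w'|$ is the distance in an $M$-regular tree.

Let $\omega$ be the law of $\cos t$ for uniform $t\in[0,2\pi]$. By Lemma B.2, there is a Hilbert space $\mathcal H$ generated by vectors $\xi_w$ with
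$$
\langle\xi_w,\xi_{w'}\rangle=\int\phi_{|w^{-1}w'|}\,d\omega .
$$
Work in $\ell^2(\Gamma)\oplus\mathcal H$, and put $e_w=(\delta_w,\xi_w)$. Let $B_m$ act by $\delta_w\mapsto\delta_{mw}$ and $\xi_w\mapsto\xi_{mw}$. It is an isometric involution, and hence symmetric. With $T_j$ the Chebyshev polynomials of the first kind, set
$$
A_m=\frac{\kappa+1}{2\kappa}I-\frac{\kappa-1}{2\kappa}B_m,\qquad x_*=\tfrac12e_\varnothing+\sum_{j\ge1}q_0^j\,T_j(\bar B)e_\varnothing,\qquad b_m=\bar Ax_*.
$$
Each $A_m$ has spectrum in $\{\kappa^{-1},1\}$. We have
$$
\tfrac12+\sum_{j\ge1}q_0^jT_j(x)=\frac{1-q_0^2}{2(1+q_0^2-2q_0x)},
$$
and $\bar A$ is a multiple of $(1+q_0^2)I-2q_0\bar B$. So $b_m$ is a multiple of $e_\varnothing$.

By (9), $\frac1M\sum_m\phi_{|mw|}=x\phi_{|w|}$. Induction on the degree then gives, for every polynomial $p$,
$$
\langle\xi_w,p(\bar B)\xi_\varnothing\rangle=\int\phi_{|w|}\,p\,d\omega.\tag{10}
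$$

**Few long words are reachable.** Fix any realization of the peer sets. A *history* is a sequence $(h_0,\dots,h_r)$ of letters and blanks such that $h_j\in\mathcal N_j(h_{j+1})$ whenever both entries are letters. Its word is the product $h_r\cdots h_0$, with blanks omitted.

We claim that $\Delta_{m,r}$ is a combination of vectors $e_w$ whose words come from histories with $h_r$ equal to $m$ or blank. This holds for $r=0$. Assume it up to round $r$. By (1), after padding older histories with blanks, each word in $z=z_{m,r+1}$ has a history with $h_r$ blank or in $\mathcal N_r(m)$. Since $\Delta_{m,r+1}\in\operatorname{span}\{e_\varnothing,z,B_mz\}$, appending a blank or $m$ completes the induction.

Thus $\hat x_R=\sum_{w\in\mathcal W}c_we_w$, where $\mathcal W$ is the set of words of histories of length $R$. Replacing two equal adjacent letters by blanks preserves the word, so we may assume that adjacent letters differ.

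Fix $0<\delta<1$ and let $K=R-\lfloor\delta R\rfloor$. A word of length at least $K$ comes from a history with at most $\delta R$ blanks. There are at most $(e/\delta)^{\delta R}$ ways to place them, and they leave at most $\delta R+1$ runs of letters. The last letter of a run has $M$ choices, and each earlier letter has at most $k$. Hence
$$
\#\{w\in\mathcal W:|w|\ge K\}\le(e/\delta)^{\delta R}M^{\delta R+1}k^R.\tag{11}
$$

**Each word contributes little.** Let $\psi=(0,T_K(\bar B)\xi_\varnothing)$, so that $\|\psi\|\le1$. By (10) and the orthogonality of the $T_j$ under $\omega$,
$$
\langle x_*,\psi\rangle=q_0^K/2 .
$$
Also by (10), $\langle e_w,\psi\rangle$ is the coefficient of $u^K$ in the Laurent polynomial $\phi_{|w|}\big((u+u^{-1})/2\big)$. It vanishes when $|w|<K$.

Induction in (9) shows that $|\phi_\ell(x)|\le(\frac{M+1}{M-1}X)^\ell$ for complex $|x|\le X$, whenever $X\ge1$. Put
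$$
\Lambda=\log M,\qquad\lambda=\frac{M+1}{M-1}\cdot\frac{1+\Lambda^{-2}}2,
$$
so that $\lambda<1$ for large $M$. Cauchy's estimate on $|u|=\Lambda$ gives
$$
|\langle e_w,\psi\rangle|\le\Lambda^{-K}(\lambda\Lambda)^{|w|}\le\Lambda^{\delta R}\lambda^K\qquad(K\le|w|\le R).\tag{12}
$$

**Conclusion.** Let $\sigma_R^2$ be the right side of (11) times the square of the right side of (12). Then $\sum_{w\in\mathcal W}\langle e_w,\psi\rangle^2\le\sigma_R^2$. Uniformly for $\delta\le2/\log M$,
$$
\lim_{R\to\infty}\frac{\log\sigma_R^2}R=\delta\log\frac{eM\Lambda^2}\delta+\log k+2(1-\delta)\log\lambda=\delta\log M-\log\frac4k+O(\tau_M).
$$
For $k\le3$, take $\delta=(\log(4/k)-C\tau_M)/\log M$, choosing first $C$ and then $M_0$ large. The limit is negative, so $\sigma_R\to0$.

Write $\mathcal E=\|\hat x_R-x_*\|$. The $\ell^2(\Gamma)$ component of $x_*$ has norm at most $q_0^K/(1-q_0)$ on words of length at least $K$, since only terms with $j\ge K$ reach them. The $\ell^2(\Gamma)$ component of $\hat x_R$ is $(c_w)$. Therefore $(\sum_{|w|\ge K}c_w^2)^{1/2}\le\mathcal E+q_0^K/(1-q_0)$, and Cauchy–Schwarz yields
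$$
\frac{q_0^K}2\le\mathcal E+|\langle\hat x_R,\psi\rangle|\le\mathcal E+\sigma_R\Big(\mathcal E+\frac{q_0^K}{1-q_0}\Big).
$$
Thus $\mathcal E\ge q_0^K/4$ for all large $R$, for every realization of the peers. It follows that $q_*\ge q_0^{1-\delta}$ and $s\ge1+\delta$. For $k\ge4$, the claim follows from $s\ge1$. ∎

## C Prescribed Peers: Result and Proof

Write $q=q(\theta)$ and $c=(q+q^{-1})/2$. The definition of $q(\theta)$ is equivalent to
$$
\kappa(c-1)=(1-\theta)(c+1)\ \text{ in case I},\qquad\theta(\kappa-1)(c^2-1)=1\ \text{ in case II}.\tag{13}
$$
Let $\Pi_m=(\kappa A_m-I)/(\kappa-1)$. The constraint on $A_m$ becomes $0\preceq\Pi_m\preceq I$.

### C.1 The Protocol

*Proof of Theorem 2(a).* Let $W$ satisfy (4) with $\theta=\theta(G)$. Define
$$
(t_0,t_1,t_2)=\begin{cases}\big(c-\kappa(c-1),\ c-\frac{c+1}\kappa,\ -1\big)&\text{in case I},\\[2pt]\big(0,\ \frac1c,\ -\frac{1-\theta}{\theta c}\big)&\text{in case II}.\end{cases}
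$$
All three numbers lie in $[-1,1]$. In case I, this follows from $1+t_1=\frac{2(\kappa-1)}{\kappa-1+\theta}$ and $1-t_0=(1-\theta)(1+t_1)$. In case II, it follows from $\theta^2c^2=\theta^2+\frac\theta{\kappa-1}\ge(1-\theta)^2$.

Put $\nu=t_1-t_2$. Substitution of (13) gives, in both cases,
$$
\nu=(\kappa-1)(c-t_1),\qquad\theta\nu=t_0+t_1,\qquad\theta\nu(c-t_0)=1-t_0^2.\tag{14}
$$
With $u_{m,r}=-(\kappa\Delta_{m,r}+z_{m,r})/(\kappa-1)$ and zero initial values, run
$$
\begin{aligned}
z_{r+1}&=2q\,(t_1z_r-\nu Wu_r+v_r)-q^2z_{r-1},\\
v_{r+1}&=2q\,\big(t_0v_r+\nu(c-t_0)(W-P)u_r\big)-q^2v_{r-1}.
\end{aligned}
$$
The global average $Pu_r$ first affects $z_{r+2}$, so this obeys (1).

Let $u^*$ be the value of $u$ when every worker is at $x_*$. Its average is $-x_*/(\kappa-1)$. By (14), $z_m^*=x_*$ and $v^*=\nu(W-P)u^*$ form a fixed point.

Write $W=P+\theta V^2$ with $0\preceq V\preceq Q$. Let $s_0=\sqrt{1-t_0^2}$ and $\Pi=\operatorname{diag}(\Pi_m)$. Set
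$$
e_r=q^{-r}(z_r-z^*),\qquad\xi_r=\Pi^{1/2}e_r .
$$
By (14), $q^{-r}(v_r-v^*)=s_0V\psi_r$, where $\psi_r=-q^{-r}s_0Vu^*/(c-t_0)$ for $r\in\{-1,0\}$, and
$$
\binom{\xi_{r+1}}{\psi_{r+1}}+\binom{\xi_{r-1}}{\psi_{r-1}}=2\mathcal S\binom{\xi_r}{\psi_r},\qquad\mathcal S=\begin{pmatrix}t_1I-\nu\Pi^{1/2}W\Pi^{1/2}&s_0\Pi^{1/2}V\\ s_0V\Pi^{1/2}&t_0I\end{pmatrix}.
$$
Let $a=P\Pi^{1/2}\xi$ and $a'=V\Pi^{1/2}\xi$, so that $\|a\|^2+\|a'\|^2\le\|\xi\|^2$. The quadratic form of the symmetric matrix $\mathcal S$ is
$$
t_1\big(\|\xi\|^2-\|a\|^2-\|a'\|^2\big)+t_2\|a\|^2+\big[-t_0\|a'\|^2+2s_0\langle a',\psi\rangle+t_0\|\psi\|^2\big].
$$
Since $t_0^2+s_0^2=1$, the bracket is at most $\|a'\|^2+\|\psi\|^2$ in absolute value. Hence $\|\mathcal S\|\le1$.

The recursion is solved by Chebyshev polynomials of the second kind, which satisfy $|U_r|\le r+1$ on $[-1,1]$. So $\xi_r$ and $\psi_r$ have norm $O((r+1)D)$, independently of the dimension. Finally,
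$$
e_{r+1}-2t_1e_r+e_{r-1}=-2\nu W\Pi^{1/2}\xi_r+2s_0V\psi_r .
$$
As $|t_1|\le1$, the same bound on $U_r$ gives $\|e_r\|_M=O((r+1)^3D)$. The output $\bar z_R$ therefore attains every rate above $q$. ∎

### C.2 The Lower Bound

We first dualize (4), which is a form of the fastest-averaging program of Xiao and Boyd (2004).

**Lemma C.1.** *Let $G$ be vertex-transitive and $0\le\theta\le\theta(G)$. There are vectors $\alpha_m,\beta_m$ with $\sum_m\alpha_m=\sum_m\beta_m=0$, $\|\alpha_m\|^2=1$ and $\|\beta_m\|^2=1-\theta$, such that*
$$
\langle\alpha_m,\alpha_n\rangle-\langle\beta_m,\beta_n\rangle=\theta
$$
*whenever $m$ and $n$ are equal or adjacent.*

*Proof.* Let $L_e$ be the Laplacian of the edge $e$. Writing $I-W=\sum_ec_eL_e$ shows that $1-\theta(G)$ is the largest $t$ with $tI\preceq\sum_ec_eL_e\preceq I$ on $\mathbf 1^\perp$, over real weights $c_e$. This program is strictly feasible. Semidefinite duality gives $Y,Y'\succeq0$, supported on $\mathbf 1^\perp$, with
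$$
\operatorname{tr}Y=1,\qquad\operatorname{tr}Y'=1-\theta(G),\qquad\langle Y-Y',L_e\rangle=0\ \text{ for all }e.
$$
Replace $Y'$ by a convex combination of $Y'$ and $Y$ with trace $1-\theta$. Average both matrices over the automorphisms of $G$, which makes their diagonals constant. Then $M(Y-Y')$ equals $\theta$ on the diagonal and on edges. Take $MY$ and $MY'$ as the two Gram matrices. ∎

*Proof of Theorem 2(b).* Take mutually orthogonal layers indexed by $j\ge0$. Layer $j$ is the orthogonal sum of the spans of a unit vector $e_j$, a family $(\alpha_m^j)_m$ and a family $(\beta_m^j)_m$. The families come from Lemma C.1 for the graph $G_{\max(j-2,0)}$. Let $\mathcal C_j$ be the sum of layers $0,\dots,j$.

Set $t=1/((\kappa-1)(c-1))$ in case I and $t=1$ in case II. By (13) and the case condition, $t\in(0,1]$. Choose real $a,a'$ with $(a-a')^2=t(1-t)$ and $4aa'=\theta t^2$. In each layer, define
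$$
f_m=ae+\tfrac t2(\alpha_m+\beta_m),\qquad h_m=(a'-a)e+(1-t)\alpha_m,\qquad g_m=-a'e+\tfrac t2(\alpha_m-\beta_m).
$$
For equal or adjacent $m,n$, Lemma C.1 gives
$$
\langle f_m,g_n\rangle=-aa'+\theta t^2/4=0.\tag{15}
$$
Direct calculation gives $\langle h_m,f_m+g_m\rangle=0$ and $\|f_m+g_m\|^2+\|h_m\|^2=1$. The Gram matrix of $(f_m,h_m,g_m)$ is the same in every layer. Hence, for each $m$, the vectors
$$
v_{m,j}=f_m^j+h_m^{j+1}+g_m^{j+2}\qquad(j\ge0)
$$
are orthonormal. Let $\Pi_m$ be the projection onto their closed span, which defines $A_m$. Set $x_*=\sum_{j\ge0}q^je_j$ and $b_m=\bar Ax_*$.

With $p(u)=(1-u)(a+a'u)$, we have $\langle v_{m,j},x_*\rangle=q^jp(q)$ for every $m$. The $\alpha$ and $\beta$ components therefore cancel in $\bar\Pi x_*$. Its coefficient on $e_j$, for $j\ge2$, is $q^jp(q)p(1/q)$. By (13) and the choice of $t$,
$$
p(q)p(1/q)=-(c-1)\big[2t-(2-\theta(c+1))t^2\big]=-\frac1{\kappa-1}.
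$$
Since $\kappa\bar A=I+(\kappa-1)\bar\Pi$, this shows that $b_m\in\mathcal C_1$.

We now claim that $\Delta_{m,r}\in\mathcal C_{r+1}+\mathbb Rg_m^{r+2}$. This holds for $r=0$. If it holds up to round $r$, then (1) gives
$$
z_{m,r+1}\in\mathcal C_{r+1}+\operatorname{span}\{g_n^{r+2}:n\in\mathcal N_r(m)\}.
$$
Layer $r+2$ was built from $G_r$. So by (15), $z_{m,r+1}$ is orthogonal to $v_{m,j}$ for every $j\ge r+2$. Thus $\Pi_mz_{m,r+1}\in\mathcal C_{r+2}+\mathbb Rg_m^{r+3}$, which proves the claim for round $r+1$.

Consequently $\hat x_R\in\mathcal C_{R+1}$, and $\|\hat x_R-x_*\|\ge q^{R+2}\|x_*\|$. By Remark B.1, $q_*\ge q(\theta)$. ∎
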